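# Correlation Clustering with Noisy Input in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation clustering every pair of $n$ items is marked similar or dissimilar, and one seeks a partition that contradicts as few marks as possible. Mathieu and Schudy studied inputs obtained from an arbitrary partition by handing each pair to an adversary with probability $p\le 1/2-n^{-1/3}$. They achieved relative error $O(n^{-1/6})$ by solving a semidefinite program with $\Theta(n^3)$ constraints.

We show that the time needed for this guarantee is $\tilde\Theta(n^{4/3})$. More generally, for every unknown $p\le 1/2$ and every $\varepsilon\ge n^{-1/3}\operatorname{polylog} n$, we achieve relative error $\varepsilon$ in time $\tilde O(n/\varepsilon^2+\varepsilon^{-23/4})$. This is always polynomially smaller than the number of pairs. For $\varepsilon\ge n^{-4/15}$ it matches a lower bound of $\Omega(n/\varepsilon^2)$. Nothing is assumed about the number or the sizes of the clusters.

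## 1 Introduction

Correlation clustering [3] asks for a partition of a graph that minimizes the number of edges between clusters plus the number of non-edges inside clusters. The problem is APX-hard [8]; see [14, 25] for the latest approximation ratios. Constant ratios are attainable in time $\tilde O(n)$ [2], including a ratio below $1.49$ [7]. Additive error $\varepsilon n^2$ is attainable in time exponential in $1/\varepsilon$ [3].

Noise permits much better accuracy. Mathieu and Schudy [19] start from an arbitrary clustering and corrupt each pair independently with probability $p$. In the *fully random* model every corrupted pair is flipped. In the *semi-random* model an adversary chooses which corrupted pairs to flip. For $p\le1/2-n^{-1/3}$, their main theorem gives a polynomial-time algorithm with expected cost $OPT+O(n^{-1/6})\,OPT_{full}$, where $OPT_{full}$ is the optimum of the corresponding fully random input. The same algorithm is a $3.5$-approximation on every graph.

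Makarychev, Makarychev and Vijayaraghavan [18] extended the model to partial information and obtained cost $(1+\delta)OPT+O_\delta(n\log^3n)$. They also solve a semidefinite program on all the vertices.

The work closest to ours is by Del Pia, Ma and Tzamos [11]. They run the program of [19] on a sample and grow clusters by majority vote. With $k$ base clusters, they recover those of size $\tilde\Omega(k^4/(1-2p)^6)$ in polynomial time, using $\tilde O(nk/(1-2p)^2+k^9/(1-2p)^{12})$ queries. In the setting of [19], however, $k$ can be $n$ and $1-2p$ can be polynomially small. For balanced cut in a different semi-random model, a constant factor is attainable in almost linear time [10].

**Our results.** We find a clustering of cost $OPT+\varepsilon\,OPT_{full}$ in the semi-random model in time $\tilde O(n/\varepsilon^2+\varepsilon^{-23/4})$ (Theorem 2.1). The first term is necessary even in the fully random model (Theorem 2.2).

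Two steps carry most of the proof. On a sample of about $1/\varepsilon^2$ vertices, we first remove the noise with a smooth convex program. What remains is almost perfectly clusterable, so a fast polylogarithmic approximation is accurate enough. We then extend the clustering of the sample to all vertices with only a polylogarithmic loss in accuracy. This works even at $p=1/2$, where the base clustering may be impossible to recover.

**Comparison with previous results.**

1. We attain the accuracy of [19] in time $\tilde O(n^{4/3})$, and the exponent $4/3$ is optimal. We know of no earlier algorithm that attains this accuracy in time $o(n^2)$.
2. Our guarantee covers all $p\le1/2$. The error can be lowered to $\tilde O(n^{-1/3})$ in time $\tilde O(n^{23/12})$.
3. The worst-case ratio becomes $1.5$. This is inherited from [7].
4. An $\Omega(n/\varepsilon^2)$ lower bound for additive error $\varepsilon n^2$ with pair queries is due to Garg, He and Papakonstantinou [16]. We prove the version needed here, which also allows degree and neighbor queries.

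There are also limitations. We do not speed up the lower-bound certificate of [19]. The bound of [18] can be stronger when the adversary flips few pairs. Our running time uses fast matrix multiplication and hides a large power of $\log n$, and we do not know whether it is optimal for $\varepsilon<n^{-4/15}$.

## 2 Algorithms

The input is a graph $G=(V,E)$ on $n$ vertices. We identify a clustering with the set of pairs that it joins. Let $d(\cdot,\cdot)$ count the unordered pairs on which two such sets differ. Then $\mathrm{Cost}(\mathcal A)=d(\mathcal A,E)$, and $OPT$ is its minimum.

Let $\mathcal B$ be the base clustering. The set $N$ of *corrupted* pairs contains each pair independently with probability $p$. The adversary sees $\mathcal B$ and $N$, but not the algorithm's coins, and picks any $E$ with $E\triangle\mathcal B\subseteq N$. The optimum for the edge set $\mathcal B\triangle N$ is $OPT_{full}$.

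As in [7], one query tests whether a pair is an edge, returns a degree, or returns the $i$th neighbor of a vertex. Queries and arithmetic operations take unit time. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$. The notation $\tilde O$ hides a fixed power of $\log n$, and $x\lesssim y$ means $x=\tilde O(y)$. The letter $C$ denotes sufficiently large absolute constants.

**Theorem 2.1 (Main Theorem).** *There is a constant $c$ such that, for $n^{-1/3}\log^cn\le\varepsilon\le1$, algorithm FastCluster runs in time $\tilde O(n/\varepsilon^2+\varepsilon^{-23/4})$ and its output satisfies the following.*

1. *For every graph, w.h.p. $\mathrm{Cost}(OUT)\le1.5\,OPT$.*
2. *In the semi-random model with any $p\le1/2$, w.h.p. $\mathrm{Cost}(OUT)\le OPT+\varepsilon\,OPT_{full}$.*

**Theorem 2.2.** *There is a constant $\varepsilon_0>0$ such that for $n^{-1/3}\le\varepsilon\le\varepsilon_0$ the following holds for some $p\le1/2-n^{-1/3}$. Suppose that, in the fully random model and for every base clustering, an algorithm returns a $(1+\varepsilon)$-approximation with probability at least $2/3$. Then it makes $\Omega(n/\varepsilon^2)$ queries.*

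Put $\gamma=\varepsilon/\log^cn$, $L=\lceil C\log n\rceil$ and $p_0=10^{-3}$. We take $c\ge3$, so that $n^{-1/3}\le\gamma\le\log^{-3}n$.

Let $W$ be the matrix with $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. We also view a clustering as a $0/1$ matrix with unit diagonal. For a symmetric matrix $M$ with zero diagonal, with entrywise positive and negative parts $M^+,M^-\ge0$, define
$$\operatorname{dis}_M(\mathcal A)=\sum_{u,v}\big(M^+_{uv}(1-\mathcal A_{uv})+M^-_{uv}\mathcal A_{uv}\big)=\sum_{u,v}M^+_{uv}-M\bullet\mathcal A .$$
Here $\bullet$ is the entrywise inner product. We write $\|\cdot\|$ for the spectral norm and $M[U]$ for a principal submatrix.

> **Algorithm 1: FastCluster.**
>
> 1. For every power of two $q\in[1/(2n),1/2]$, compute a candidate by the first rule that applies. Abandon any run that exceeds the time bound of Theorem 2.1.
>    - (a) If $q>p_0$, run Extend.
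>    - (b) If $q>\gamma^{1/6}$, run Peel$(200nq^7)$ and then Vote$(q)$.
>    - (c) If $q\ge1/(\gamma n)$, run Peel$(\max(L,200\gamma nq))$ and make the other vertices singletons.
>    - (d) Otherwise run Peel$(10(2nq+L))$ and then Match.
> 2. Add as candidates the outputs of $O(\log n)$ runs of the algorithm of [7].
> 3. Return the candidate selected by Lemma 3.10.

> **Algorithm 2: Denoise$(U,s,\sigma,\kappa)$.** Let $\operatorname{dist}(Z)$ be the Frobenius distance from $Z$ to the symmetric matrices of spectral norm at most $\sigma$. Let $\Lambda=\kappa s/\sigma$.
>
> 1. Over symmetric $U\times U$ matrices $M$ with zero diagonal and entries in $[-3,3]$, minimize
> $$F(M)=\sum_{u,v}M^+_{uv}+\frac\Lambda2\operatorname{dist}(W[U]-M)^2$$
> to within additive error $s\sigma$.
> 2. Return the clustering that Lemma 3.2 computes for $M$.

> **Algorithm 3: Extend.**
>
> 1. Draw a sequence $U$ of $s=\lceil\gamma^{-2}\log^3n\rceil$ independent uniform vertices. Cluster its distinct vertices by $\mathcal A=$ Denoise$(U,s,C\sqrt{s\log n},1)$.
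> 2. A *label* is a cluster of $\mathcal A$ or the symbol $\bot$, which we regard as an empty set. For $v\in V$ and a label $b$, let $w(v,b)=\operatorname{avg}_{u\in U}W_{uv}1[u\in b]$. Let $\psi(v)$ maximize $w(v,\cdot)$, and put $g(v)=w(v,\psi(v))+\gamma$.
> 3. Let $Y=\{v:\psi(v)\ne\bot\}$ and $J=\lceil\log_2(1/\gamma)\rceil$. For $j=J,J-1,\dots,0$, do the following. For each $v\in Y$, estimate
> $$-\operatorname{avg}_{u\in V}W_{uv}1[u\in Y,\ \psi(u)=\psi(v)]$$
> from $s$ fresh samples. Then delete from $Y$ every $v$ whose estimate exceeds $2^jg(v)$.
> 4. Group $Y$ by label, and make the other vertices singletons.

Peel, Vote and Match are described where they are analyzed.

**Remarks**

1. Step 3 of Extend guards against the following situation. Near $p=1/2$, two groups of vertices can repel each other strongly while both are weakly attracted to the same sample cluster. Step 2 alone would merge them.
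2. Several ingredients are borrowed. The program in Denoise is in the spirit of the Dantzig selector [6] and of convex clustering by matrix decomposition [9]. Best responses to a sample go back to [17], and growing clusters by majority vote to [5]. Lemma 3.4 uses sample compression and the edge-packing argument for vertex cover [4]. Match is the main algorithm of [19] with faster subroutines.

## 3 Proof of Theorem 2.1

In Sections 3.3–3.5 we assume that the guess is correct, that is, $q=p$. Section 3.7 removes this assumption.

### 3.1 Preliminaries

For $u\ne v$ let $R_{uv}=2(p-1[uv\in N])(2\mathcal B_{uv}-1)$, let $R_{vv}=0$, and put $S=W-R$. For $u\ne v$, the number $S_{uv}(2\mathcal B_{uv}-1)$ equals $3-2p$ if $uv$ is corrupted but not flipped, and $1-2p$ otherwise. Hence
$$1-2p\le|S_{uv}|\le3\qquad\text{and}\qquad\operatorname{dis}_S(\mathcal B)=0.$$

The entries of $R$ above the diagonal are independent and centered, with absolute value at most $2$ and variance at most $4p$. By the matrix Bernstein inequality [23], any set $U$ chosen independently of $N$ satisfies w.h.p.
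$$\|R[U]\|\le C\big(\sqrt{|U|p\log n}+\log n\big).\tag{3.1}$$
In particular $\|R\|\lesssim\sqrt n$.

A clustering of $s$ vertices is positive semidefinite with trace $s$, so $|Z\bullet\mathcal A|\le s\|Z\|$. Since $\mathrm{Cost}(\mathcal A)=|E|-\frac12W\bullet\mathcal A$ and $\operatorname{dis}_S\ge0$, every clustering of $V$ satisfies
$$\mathrm{Cost}(\mathcal A)\le OPT+\tfrac12\operatorname{dis}_S(\mathcal A)+n\|R\|.\tag{3.2}$$

Let $n_2$ be the number of vertices in non-singleton base clusters, and let $\mu=n^3p^2+nn_2p$. We use the following from [19, Theorem 3.3 and its proof]. There is a constant $c_1$ such that w.h.p. $OPT_{full}=\Omega(n^2p)$ if $c_1/n\le p\le1/5$, and
$$OPT_{full}=\Omega(\mu)\qquad\text{if }p\le c_1/n\text{ and }\mu\ge\sqrt n.\tag{3.3}$$

**Lemma 3.1.** *The following hold w.h.p.*

1. *If $np\ge\log^{-2}n$, then $OPT=O(n^2p)$ and $n^2p\lesssim OPT_{full}$.*
2. *If $p\le p_0$, then $\mathrm{Cost}(\mathcal B)\le OPT+O(n\log n)$.*

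*Proof.* (1) We have $OPT\le|N|=\Theta(n^2p)$. For $p\le1/5$ the cited bounds apply, since $\mu\ge n^2p/\log^2n$. For larger $p$, apply (3.2) to $\mathcal B$ and the fully random input to get $OPT_{full}\ge|N|-n\|R\|$.

(2) We argue as in [19, Lemma 3.4]. A clustering at distance $d$ from $\mathcal B$ is as good as $\mathcal B$ only if at least half of those $d$ pairs are corrupted. This has probability at most $2^dp^{d/2}\le2^{-d}$. There are at most $n^n$ clusterings, so w.h.p. every optimal one has $d\le2n\log_2n$. ∎

### 3.2 Analysis of Denoise

**Lemma 3.2.** *Let $M$ be symmetric of order $s\le n$, with zero diagonal and entries in $[-3,3]$. In time $\tilde O(s^2)$ one can find w.h.p. a clustering $\mathcal A$ with $\operatorname{dis}_M(\mathcal A)\lesssim\min_{\mathcal C}\operatorname{dis}_M(\mathcal C)+s$.*

*Proof.* We use the following result of [21, 20]. Given a connected graph with $m$ edges and polynomially bounded capacities, one can compute in time $m\operatorname{polylog}m$ a capacitated tree of height $O(\log m)$ whose leaves are the vertices. With probability at least $1/2$, the following holds for every vertex set $X$: the cheapest tree cut between $X$ and the other leaves costs between $1$ and $\operatorname{polylog}m$ times the cut of $X$ in the graph.

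Apply this with capacities $(\lfloor sM^+_{uv}\rfloor+1)/s$. The rounding changes $\operatorname{dis}_M$ by at most $s$. Following [12], for each pair with $M_{uv}<0$ attach a new leaf to $u$ by an edge of capacity $M^-_{uv}$, and require that this leaf be separated from $v$.

A clustering $\mathcal C$ gives a multicut of capacity $\tilde O(\operatorname{dis}_M(\mathcal C)+s)$: take the cheapest tree cut for each cluster, and the new edges of the negative pairs inside clusters. Conversely, the components left by a multicut form a clustering whose $\operatorname{dis}_M$ is at most twice the capacity of the multicut.

The primal-dual algorithm of [15] is a $2$-approximation for multicut on trees. It traverses each demand path $O(1)$ times, so here it takes time $\tilde O(s^2)$. Repeat the whole procedure $O(\log n)$ times and keep the best clustering. ∎

**Lemma 3.3.** *Let $|U|\le s\le n$, $\sigma\ge\max(1,\|R[U]\|)$ and $\sigma/s\le\kappa\le1$. Suppose that each base cluster has at most $\kappa s$ vertices in $U$, and that $\kappa=1$ or $p\le1/4$. Then Denoise takes time $\tilde O(s^{19/8}\cdot\sqrt\kappa\,s/\sigma)$, and w.h.p. its output satisfies $\operatorname{dis}_{S[U]}(\mathcal A)\lesssim s\sigma$.*

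*Proof.* Restrict all matrices to $U$. The matrix $S$ is feasible, and $F(S)=S\bullet\mathcal B$. Let $Z=W-M$ and $\delta=\operatorname{dist}(Z)$. We have $S-M=Z-R$ and $\|\mathcal B\|_F\le\sqrt\kappa\,s$. Therefore
$$\operatorname{dis}_M(\mathcal B)+\tfrac\Lambda2\delta^2=F(M)-M\bullet\mathcal B\le(Z-R)\bullet\mathcal B+s\sigma\le3s\sigma+\delta\sqrt\kappa\,s\le4s\sigma+\tfrac\Lambda4\delta^2 .$$
So $\operatorname{dis}_M(\mathcal B)\le4s\sigma$ and $\delta^2\le16\sigma^2/\kappa\le16s\sigma$. Lemma 3.2 gives $\operatorname{dis}_M(\mathcal A)\lesssim s\sigma$. Next,
$$\operatorname{dis}_S(\mathcal A)=M\bullet(\mathcal B-\mathcal A)+(Z-R)\bullet(\mathcal B-\mathcal A)\le\operatorname{dis}_M(\mathcal A)+4s\sigma+\delta\|\mathcal B-\mathcal A\|_F .$$
If $\kappa=1$, the last term is at most $4s\sigma$. If $p\le1/4$, then $\|\mathcal B-\mathcal A\|_F^2\le2\operatorname{dis}_S(\mathcal A)$, so the last term is at most $\delta^2+\frac12\operatorname{dis}_S(\mathcal A)$. The error bound follows in both cases.

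We minimize $F$ by the accelerated proximal gradient method, starting at $0$. The second term of $F$ is convex with $\Lambda$-Lipschitz gradient. The proximal map of the first term, together with the constraints, is computed entrywise. If the $i$th gradient has error $e_i$, then by [22, Proposition 2] the optimality gap after $t$ steps is at most
$$\frac{2\Lambda}{(t+1)^2}\Big(\|M^*\|_F+\frac2\Lambda\sum_{i\le t}i\|e_i\|_F\Big)^2,$$
where $M^*$ is a minimizer. Since $\|M^*\|_F\le3s$, it suffices to take $O(\sqrt\kappa\,s/\sigma)$ steps with inverse polynomial errors.

A gradient requires the projection of a matrix $Z$ onto the spectral ball. This projection is $\frac12(|Z+\sigma I|-|Z-\sigma I|)$, where $|H|=(H^2)^{1/2}$. To approximate $|H|$, scale so that $\|H\|\le1$, and iterate $X\leftarrow(3X-X^3)/2$ from $X=H$. After $O(\log(1/\tau))$ iterations, every eigenvalue of absolute value at least $\tau$ has moved to within $\tau$ of its sign, so $\|HX-|H|\|\le\tau$. A gradient thus costs $O(\log n)$ matrix products, each taking time $O(s^{19/8})$ by [24]. ∎

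### 3.3 Proof of Theorem 2.1 (2) when $p>p_0$

We use the notation of Extend. Averages over $U$ count multiplicities, and unmarked averages are over $V$.

For labels $a,b$, let $\ell(u,a;v,b)$ be $S^-_{uv}$ if $a=b\ne\bot$, and $S^+_{uv}$ otherwise. For a labeling $\varphi$, put $\ell_\varphi(u,v)=\ell(u,\varphi(u);v,\varphi(v))$. Let
$$h(v)=\gamma+\operatorname{avg}_uS^+_{uv}.$$
This measures the cost of making $v$ a singleton. The next lemma says that $\psi$ is a good labeling outside some cheap set.

**Lemma 3.4.** *W.h.p. $\operatorname{avg}|g-h|\lesssim\gamma$, and there is a set $D\subseteq V$ with*
$$\operatorname{avg}(h1_D)\lesssim\gamma\qquad\text{and}\qquad\operatorname{avg}_{u,v}\ell_\psi(u,v)1[u,v\notin D]\lesssim\gamma .$$

*Proof.* W.h.p. each vertex occurs $O(\log n)$ times in $U$. So (3.1) and Lemma 3.3 give
$$\operatorname{avg}_{u,v\in U}\ell_{\mathcal A}(u,v)\lesssim\gamma.\tag{3.4}$$
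Define
$$\lambda(v,b)=\operatorname{avg}_{u\in U}\ell(u,\mathcal A(u);v,b)=\operatorname{avg}_{u\in U}\big(S^+_{uv}-S_{uv}1[u\in b]\big),$$
and let $r(v)=\max_b|\operatorname{avg}_{u\in U}R_{uv}1[u\in b]|$. By Hoeffding's inequality, w.h.p. $\operatorname{avg}_{u\in U}S^+_{uv}$ is within $2\gamma$ of $h(v)$ for all $v$. Hence
$$\lambda(v,b)+\lambda(v,b')\ge h(v)-2\gamma\qquad(b\ne b'),\tag{3.5}$$
$$|w(v,b)-h(v)+\lambda(v,b)|\le r(v)+2\gamma.\tag{3.6}$$
Let $z_b$ be the vector of multiplicities in $U$ of the vertices of $b$. Then
$$\sum_vr(v)^2\le s^{-2}\sum_b\|Rz_b\|^2\lesssim\|R\|^2/s,$$
so $\operatorname{avg}r\lesssim\gamma$. This step needs no independence between $\mathcal A$ and $R$.

*Sketches.* Call two nonnegative numbers *comparable* if each is at most twice the other plus $\gamma$. For a function with values in $[0,4]$, the mean and the average of $t$ independent samples are comparable except with probability $2e^{-\Omega(\gamma t)}$.

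A *sketch* is a sequence of $t=\lceil C\gamma^{-1}\log n\rceil$ vertices $x_i$ with labels $a_i\in\{1,\dots,t\}$. Together with $S$ it determines the following objects, with ties broken by a fixed rule.

- The function $\hat\lambda(v,b)=\operatorname{avg}_i\ell(x_i,a_i;v,b)$.
- A label $\varphi(v)\in\{\bot,a_1,\dots,a_t\}$ minimizing $\hat\lambda(v,\cdot)$, and the minimum value $m(v)$.
- A symmetric function $y$ on $V\times V$ of maximum sum, subject to $0\le y\le\ell_\varphi$ and $\bar y(v):=\operatorname{avg}_uy(u,v)\le h(v)$ for all $v$.

There are at most $(nt)^t=e^{o(\gamma s)}$ sketches, and $U$ is independent of $S$. So w.h.p., for all sketches at once, each of the functions $m$, $\bar y$ and $y(\cdot,v)$ for $v\in V$ has comparable averages over $U$ and over $V$.

Now fix $U$ and $\mathcal A$. Draw $t$ entries of $U$ independently, and label them by $\mathcal A$, renaming the labels. With positive probability, $\hat\lambda(v,b)$ and $\lambda(v,b)$ are comparable for all $v$ and $b$. Fix such a sketch. A label absent from it has the same $\hat\lambda$ as $\bot$. Thus
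$$m(v)\le2\min_b\lambda(v,b)+\gamma\qquad\text{and}\qquad\lambda(v,\varphi(v))\le2m(v)+\gamma .$$

*The three labelings nearly agree.* By (3.4), the average of $m$ over $U$ is $\tilde O(\gamma)$. Hence so is its average over $V$, and so are both averages of $\lambda(v,\varphi(v))$. By (3.6),
$$\lambda(v,\psi(v))\le\lambda(v,\varphi(v))+2r(v)+4\gamma .$$
Therefore $\operatorname{avg}_v\lambda(v,\psi(v))\lesssim\gamma$, and (3.6) gives $\operatorname{avg}|g-h|\lesssim\gamma$.

Let $D_0=\{v\in U:\varphi(v)\ne\mathcal A(v)\}$ and $D_1=\{v\in V:\varphi(v)\ne\psi(v)\}$. By (3.5), $\operatorname{avg}_U(h1_{D_0})\lesssim\gamma$ and $\operatorname{avg}(h1_{D_1})\lesssim\gamma$.

*The function $y$ is small.* On pairs of $U$ that avoid $D_0$ we have $y\le\ell_{\mathcal A}$. Also $\operatorname{avg}_{u\in U}y(u,v)\le2h(v)+\gamma\le3h(v)$ for every $v$. Comparability for $\bar y$, and then for each $y(\cdot,v)$, gives
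$$\operatorname{avg}\bar y\le4\operatorname{avg}_{u,v\in U}y+3\gamma\le4\operatorname{avg}_{u,v\in U}\ell_{\mathcal A}+24\operatorname{avg}_U(h1_{D_0})+3\gamma\lesssim\gamma .$$

Let $D_2=\{v:\bar y(v)=h(v)\}$. Then $\operatorname{avg}(h1_{D_2})\le\operatorname{avg}\bar y$. By maximality, $y=\ell_\varphi$ on pairs that avoid $D_2$. So $\ell_\psi=y$ on pairs that avoid $D=D_1\cup D_2$, and this set $D$ has both required properties. ∎

**Lemma 3.5.** *Extend takes time $\tilde O(n/\gamma^2+\gamma^{-23/4})$, and w.h.p. its output costs at most $OPT+\tilde O(\gamma n^2)$.*

*Proof.* Denoise takes time $\tilde O(s^{23/8})$, and the other steps take time $\tilde O(ns)$.

Let $Y_j$ be the set $Y$ at the start of round $j$, and let $Y_{-1}$ be the final set. For $v\in Y_j$ put
$$\nu_j(v)=\operatorname{avg}_uS^-_{uv}1[u\in Y_j,\ \psi(u)=\psi(v)].$$
Let $r_j(v)$ be the absolute value of the same average with $R$ in place of $S^-$. Set both to zero outside $Y_j$. Summing over labels as in the bound for $r$ gives $\operatorname{avg}r_j\le\|R\|/n\lesssim\gamma$.

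W.h.p. all estimates are accurate to within $\gamma$. Since $-W=S^--S^+-R$, the estimate for $v$ in round $j$ lies in the interval
$$[\,\nu_j(v)-h(v)-r_j(v),\ \ \nu_j(v)+r_j(v)+\gamma\,].\tag{3.7}$$

Let $H=g+h+\sum_{j=0}^Jr_j$. By Lemma 3.4, $\operatorname{avg}(H1_D)\lesssim\gamma$. We claim that $\nu_j\le2^{j+2}H$ for $-1\le j\le J$. For $j=J$ this holds because $\nu_J\le3$ and $H\ge\gamma$. For $j<J$, a vertex of $Y_j$ survived round $j+1$, so at that vertex (3.7) gives $\nu_j\le\nu_{j+1}\le2^{j+1}g+h+r_{j+1}$.

Split the pairs according to whether they meet $D$. By symmetry and the claim,
$$\operatorname{avg}\nu_j\le2\operatorname{avg}(\nu_j1_D)+\tilde O(\gamma)\lesssim2^j\gamma.\tag{3.8}$$
A vertex deleted in round $j$ has $g<2^{-j}(\nu_j+r_j+\gamma)$. Let $X$ be the set of all deleted vertices. Summing over the $O(\log n)$ rounds gives $\operatorname{avg}(g1_X)\lesssim\gamma$, and hence $\operatorname{avg}(h1_X)\lesssim\gamma$.

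We now bound $\operatorname{dis}_S(OUT)/n^2$.

- Joined pairs contribute $\operatorname{avg}\nu_{-1}\lesssim\gamma$, by (3.8).
- Separated pairs that meet $D\cup X$ contribute at most $2\operatorname{avg}(h1_{D\cup X})\lesssim\gamma$.
- Every other separated pair is already separated by $\psi$. These contribute $\tilde O(\gamma)$ by Lemma 3.4.

Now apply (3.2), noting that $n\|R\|\lesssim\gamma n^2$. ∎

### 3.4 Finding the large clusters

> **Algorithm 4: Peel$(k_0)$.** A vertex is *covered* once it lies in an output cluster. For each $k=2^jk_0\le n$ with integer $j\ge0$, in decreasing order:
>
> 1. Put each vertex in $P_k$ independently with probability $L/k$. Let $P$ be the uncovered part of $P_k$, and build $G[P]$ from the adjacency lists.
> 2. For each $7$-clique of $G[P]$, let $K$ be the set of its common neighbors in $P$. Accept $K$ if $0.9L\le|K|\le3L$, no vertex of $K$ is covered, and at least $0.9|K|^2$ ordered pairs of $K$ are adjacent. In that case, output the cluster of all vertices with more than $|K|/2$ neighbors in $K$.

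**Lemma 3.6.** *Let $p\le p_0$, $k_0\ge\max(L,200np^7)$ and $x=n/k_0$. W.h.p. Peel outputs only base clusters of size at least $k_0/2$, outputs all base clusters of size at least $k_0$, and takes time*
$$\tilde O\Big(n+nxp+x(1+xp)\prod_{i=1}^6(1+xp^i)\Big).\tag{3.9}$$

*Proof.* By Chernoff and union bounds, the following hold w.h.p. for every $k$ and every base cluster $B$ with $|B|<2k$.

1. $|P_k|=O(Ln/k)$, and $|B\cap P_k|$ is within $L/100$ of $L|B|/k$.
2. Every vertex has at most $L/100$ corrupted pairs into $B\cap P_k$, and at most $2np+L$ corrupted pairs in total.
3. For any $i\le7$ vertices, at most $2Lnp^i/k+L/100$ vertices of $P_k$ form corrupted pairs with all of them.
4. Every set $K\subseteq V$ with $|K|\ge0.9L$ contains at most $|K|^2/100$ corrupted pairs.

For (4), the failure probability for sets of size $a$ is at most $n^a(50ep)^{a^2/100}$.

Assume inductively that, when stage $k$ begins, only base clusters have been output and those remaining are smaller than $2k$. This holds at the first stage.

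*Outputs are correct.* Let $K$ be accepted. By (4), it has at most $|K|\max_B|K\cap B|+0.02|K|^2$ adjacent ordered pairs. So some remaining base cluster $B$ contains at least $0.88|K|$ of its vertices. By (2), a vertex of $B$ has at least $0.88|K|-L/100-1$ neighbors in $K$, and any other vertex has at most $0.12|K|+L/100$. The output is therefore $B$. By (1), $|B|\ge k/2$.

*No large cluster is missed.* Let $B$ be a remaining cluster with $|B|\ge k$. By (1) and (2), a $7$-clique can be chosen greedily in $B\cap P$. Its set $K$ has $a$ vertices in $B$, where $0.9L\le a\le2.01L$. By (3), it has at most $L/50$ other vertices, so $|K|\le1.03a$. By (2), it has at least $0.98a^2\ge0.9|K|^2$ adjacent ordered pairs. So $K$ is accepted unless $B$ has already been output.

*Time.* Uncovered vertices have degree $O(k+np)$, and a stage has $O(n/k)$ outputs. Building $G[P]$ and scanning the adjacency lists of the accepted sets therefore take time $\tilde O(n+nxp)$. By (1) and (3), any $i\le7$ vertices of $P$ have $\tilde O(1+xp^i)$ common neighbors in $P$. Enumerate the cliques by adding one vertex at a time. There are $\tilde O(x\prod_{i\le6}(1+xp^i))$ cliques of size at most $7$, and the common neighbors of each are found in time $\tilde O(1+xp)$. ∎

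### 3.5 Proof of Theorem 2.1 (2) when $1/(\gamma n)\le p\le p_0$

**Lemma 3.7.** *W.h.p. rule (c) takes time $\tilde O(n/\gamma^2+\gamma^{-17/3})$ and gives cost at most $OPT+\tilde O(\gamma n^2p)$.*

*Proof.* Here $p^6\le\gamma$, so Lemma 3.6 applies. The output is within distance $nk_0$ of $\mathcal B$. Since $\gamma np\ge1$, the cost bound follows from Lemma 3.1(2).

For the time, note that $xp\le1/\gamma$. If $p\le\gamma$, then $xp^2\le1$ and (3.9) is $\tilde O(n/\gamma^2)$. Otherwise
$$x(1+xp^2)=O(\gamma^{-2}),\qquad(1+xp)^2=O(\gamma^{-2}),\qquad\prod_{i=3}^6(1+xp^i)=O(\gamma^{-(4+3+2+1)/6}),$$
and the product of these is $O(\gamma^{-17/3})$. ∎

For $p>\gamma^{1/6}$ we peel only the largest clusters. This makes $\kappa$ small, which speeds up Denoise. From now on, $V'$ denotes the set of vertices left uncovered by Peel.

> **Algorithm 5: Vote$(p)$.** Let $\rho=1/(\gamma^2pn)$, $s=2\rho n$, $\sigma=L/\gamma$ and $\kappa=200p^7+\sigma/s$.
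>
> 1. Put each vertex of $V$ in $U_0$ independently with probability $\rho$. Let $U=U_0\cap V'$ and $\mathcal A=$ Denoise$(U,s,\sigma,\kappa)$.
> 2. Let $A_1,A_2,\dots$ be the clusters of $\mathcal A$ of size at least $\sigma$, largest first. Draw $L$ independent uniform vertices from each $A_i$. Let $X_i$ consist of the vertices of $V'$ adjacent to more than half of them. Discard $X_i$ if $|X_i|>3|A_i|/\rho$.
> 3. Assign each vertex of $V'$ to the first remaining $X_i$ that contains it. If there is none, make it a singleton.

**Lemma 3.8.** *W.h.p. rule (b) takes time $\tilde O(n/\gamma^2+\gamma^{-23/4})$ and gives cost at most $OPT+\tilde O(\gamma n^2p)$.*

*Proof.* We have $k_0=200np^7\ge n^{11/18}\ge L$, so Lemma 3.6 applies. W.h.p. $|U_0|\le s$ and $\|R[U]\|\le\|R[U_0]\|\le\sigma$. Also w.h.p., every base cluster $B$, with $b=|B\cap U_0|$, satisfies:

- $b\le2\rho|B|+L$ and $\rho|B|\le2b+L$;
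- if $b\ge\sigma/2$, then every vertex has at most $b/10$ corrupted pairs into $B\cap U_0$.

The base clusters in $V'$ are smaller than $k_0$, so they have $b\le\kappa s$. Let $d$ be the distance from $\mathcal A$ to the restriction of $\mathcal B$ to $U$. Since $|S_{uv}|\ge1/2$, Lemma 3.3 gives $d\lesssim s\sigma$.

Say that $A\in\mathcal A$ *matches* $B$ if $|A\triangle(B\cap U)|\le|B\cap U|/10$. We have $\sum_{u\in U}|\mathcal A(u)\triangle(\mathcal B(u)\cap U)|=2d$. If $\mathcal A(u)$ does not match $\mathcal B(u)$, then the term for $u$ is at least $|\mathcal B(u)\cap U|/10$ and at least $|\mathcal A(u)|/11$. Hence
$$\sum_{A\text{ unmatched}}|A|^2+\sum_{B\text{ unmatched}}|B\cap U|^2=O(d).$$

Suppose that $A_i$ matches $B$. Then each vertex of $B$ is adjacent to at least $3/4$ of $A_i$, and each other vertex to at most $1/4$. So w.h.p. $X_i=B$. Moreover $|B|\le(2b+L)/\rho\le3|A_i|/\rho$, so $X_i$ is not discarded.

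A pair on which the output differs from $\mathcal B$ is therefore of one of the following types.

- It lies in a remaining $X_i$ with $A_i$ unmatched. There are $O(d/\rho^2)$ such pairs.
- It lies in a base cluster $B=X_j$ matched by $A_j$, and an endpoint went to some $X_i$ with $i<j$ and $A_i$ unmatched. Both $|X_i|$ and $|B|$ are at most $3|A_i|/\rho$, so there are $O(d/\rho^2)$ such pairs.
- It lies in an unmatched base cluster of $V'$ with $b>2\sigma$. Then $|B|\le3b/\rho$, so there are $O(d/\rho^2)$ such pairs.
- It lies in a base cluster with $b\le2\sigma$. Then $|B|\le5\sigma/\rho$, so there are $O(n\sigma/\rho)$ such pairs.

The total is $\tilde O(n\sigma/\rho)=\tilde O(\gamma n^2p)$. Lemma 3.1(2) gives the cost bound.

In Peel we have $x\le p^{-7}$, so (3.9) is $\tilde O(np^{-6}+p^{-34})=\tilde O(n/\gamma+\gamma^{-17/3})$. There are at most $s/\sigma\le1/(\gamma p)$ sets $A_i$, so voting takes time $\tilde O(n/\gamma^2)$. Up to logarithmic factors, Denoise takes time
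$$(\gamma^2p)^{-19/8}\Big(\frac{p^{5/2}}\gamma+(\gamma p)^{-1/2}\Big)=\gamma^{-23/4}p^{1/8}+\gamma^{-21/4}p^{-23/8}.$$
This is at most $2\gamma^{-23/4}$, because $p^{-23/8}\le\gamma^{-23/48}$. ∎

### 3.6 Proof of Theorem 2.1 (2) when $p<1/(\gamma n)$

We use the Pivot algorithm [1]. It takes linear time, has expected ratio $3$, and leaves isolated vertices as singletons.

> **Algorithm 6: Match.** Let $G'=(V',E')$ be the graph induced on $V'$. Let $T$ be the set of edges that lie in a triangle of $G'$, and let $I$ be the set of isolated vertices of $(V',T)$.
>
> 1. Let $\mathcal A$ be the best of $O(\log n)$ runs of Pivot on $(V',T)$.
> 2. Compute a matching $\mathcal M$ of $G[I]$ that is maximum on components with at most $\log^3n$ vertices, and within a factor $1-\gamma$ of maximum on the others.
> 3. Output $\mathcal A$ with the matched singletons merged.

**Lemma 3.9.** *Let $p\le q\le\max(2p,1/n)$ and $q<1/(\gamma n)$. W.h.p. rule (d) takes time $\tilde O(n/\gamma^2)$ and gives cost at most $OPT+\tilde O(\gamma)\,OPT_{full}$. If $np<\log^{-2}n$, the cost is also $o(n)$.*

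*Proof.* Here $np\le k_0\lesssim1/\gamma$, and Peel takes time $\tilde O(n)$. The graph $G'$ has maximum degree $O(k_0)$, so $T$ is found in time $O(nk_0^2)$. A $(1-\gamma)$-approximate matching takes time $\tilde O(|E'|/\gamma)$ by [13]. This proves the time bound.

*Peeling loses nothing.* Each vertex lies in at most $\Delta=2np+L$ corrupted pairs, and a peeled cluster $B$ has $|B|\ge5\Delta$. Take any clustering in which $B$ is not a cluster, and extract $B$ as a cluster of its own. Let $\Gamma$ be the graph of pairs that change.

If $uv\in\Gamma$ and $w\in B$, then $uw\in\Gamma$ or $vw\in\Gamma$. So $\deg_\Gamma u+\deg_\Gamma v\ge|B|$. Summing over the corrupted pairs of $\Gamma$ gives $|B|\,|\Gamma\cap N|\le2\Delta|\Gamma|$. Thus fewer than half of the changed pairs are corrupted, and the extraction strictly lowers the cost. Every optimal clustering therefore contains $B$, and it suffices to bound the excess cost on $G'$.

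*The excess on $G'$.* We repeat the argument of [19, Lemmas 3.2 and 3.3]. Let $\mathcal C$ be an optimal clustering of $G'$ with as many clusters as possible. An edge inside a cluster of size at least $3$ lies in $T$, since otherwise it could be split off at no cost. So each edge of $E'\setminus T$ is either cut by $\mathcal C$ or is itself a cluster.

Let $\nu$ be the matching number of $G[I]$. At most $\nu$ edges of the second kind lie in $I$. Each other edge of the second kind has an endpoint with at least two edges of $T$, all cut by $\mathcal C$. These other edges are thus no more numerous than the cut edges of $T$. Hence $|E'\setminus T|\le OPT(G')+\nu$. On $G'$ the output costs
$$d(\mathcal A,E')-|\mathcal M|\le OPT(G')+d(\mathcal A,T)+(\nu-|\mathcal M|).$$

*Bounding $d(\mathcal A,T)$.* Consider only base clusters smaller than $k_0$. Let $X_1$ count the triples that are not inside one cluster and whose inter-cluster pairs are all corrupted. For each pair in a cluster of size at least $3$, fix a third vertex of that cluster. Let $X_2$ count the pairs for which the resulting triple contains a corrupted pair.

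Restrict $\mathcal B$ to $V'$ and split its clusters of size $2$. The result is within distance $3X_1+X_2$ of $T$. So w.h.p. $d(\mathcal A,T)=O(X_1+X_2)$. Moreover,
$$\mathbf EX_1\le n^3p^3+n^2k_0p^2\le2k_0n^2p^2,\qquad\mathbf EX_2\le3n_2k_0p .$$

*Case $np\ge\log^{-2}n$.* We have $k_0p\lesssim1/(\gamma^2n)\le\gamma$, so $\mathbf EX_1\lesssim\gamma n^2p$. Two distinct triples share at most one pair. Given that a triple is counted, the expected number of other counted triples sharing an inter-cluster pair with it is $O(k_0p+np^2)=o(1)$. So $\operatorname{Var}X_1=O(\mathbf EX_1)$, and Chebyshev's inequality gives $X_1\lesssim\gamma n^2p$ w.h.p.

Next, $\mathbf EX_2\lesssim np/\gamma\le n^{-1/3}\gamma n^2p$, so $X_2\le\gamma n^2p$ w.h.p. Finally, $\nu-|\mathcal M|\le\gamma n\lesssim\gamma n^2p$. Lemma 3.1(1) completes this case.

*Case $np<\log^{-2}n$.* Now $k_0=O(\log n)$. Explore a component of $G'$ one base cluster at a time. Reaching more than $L$ clusters requires $L$ corrupted pairs among at most $Lk_0n$ exposed pairs. This has probability at most $(ek_0np)^L\le n^{-10}$. So w.h.p. all components have $O(\log^2n)$ vertices, and $|\mathcal M|=\nu$.

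Also $\mathbf E(X_1+X_2)=O(\mu\log n/n)$. If $\mu<\sqrt n$, then $X_1+X_2=0$ w.h.p. Otherwise Markov's inequality gives $X_1+X_2\le\gamma\mu$ w.h.p., which is $O(\gamma\,OPT_{full})$ by (3.3). In both cases the cost is at most $|N|+O(\gamma\mu)=o(n)$. ∎

### 3.7 Selecting a candidate

**Lemma 3.10.** *Suppose that we are given $O(\log n)$ clusterings, the cheapest of which has cost $a$. In time $\tilde O(n+\gamma^{-2})$ we can select one that w.h.p. costs at most $(1+O(\gamma\log n))a$, and costs exactly $a$ if $a\le n/3$.*

*Proof.* To compare $\mathcal A$ with $\mathcal A'$, sort the vertices by their two cluster names, in both lexicographic orders. Each set $\mathcal A(v)\triangle\mathcal A'(v)$ is then a union of at most four intervals. So we can count, list and uniformly sample the $d=d(\mathcal A,\mathcal A')$ pairs on which the clusterings differ.

The difference of the two costs is a sum of one term $\pm1$ for each such pair. Compute it exactly if $d\le n$. Otherwise estimate it to within $\gamma d$ from $O(\gamma^{-2}\log n)$ samples.

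Since $d$ is at most the sum of the costs, a wrong decision loses a factor of at most $1+3\gamma$. If the smaller cost is at most $n/3$ and $d>n$, then the costs differ by at least $d/3$, and the decision is right. Scan the candidates, always keeping the winner. ∎

*Proof of Theorem 2.1.* There are $O(\log n)$ runs, each within the stated time bound.

The algorithm of [7] takes time $\tilde O(n)$ and has expected cost at most $1.49\,OPT$. By Markov's inequality, w.h.p. one of its runs costs at most $1.495\,OPT$. Since $\gamma\log n=o(1)$, Lemma 3.10 gives part 1.

For part 2, consider the smallest guess $q\ge p$. It satisfies $q\le\max(2p,1/n)$. If $q<1/(\gamma n)$, apply Lemma 3.9. Otherwise $q\le2p$. An input of rate $p$ is also an input of rate $q$: corrupt additional random pairs and leave them unflipped. So Lemma 3.5, 3.7 or 3.8 bounds the excess by $\tilde O(\gamma n^2p)$, and Lemma 3.1(1) applies. In every case, w.h.p. this run finishes in time and costs at most $OPT+\tilde O(\gamma)\,OPT_{full}$.

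If $np<\log^{-2}n$, this candidate costs $o(n)$, so the selection loses nothing. Otherwise $OPT\lesssim OPT_{full}$ by Lemma 3.1(1), so the selection loses $\tilde O(\gamma)\,OPT_{full}$. The hidden power of $\log n$ does not depend on $c$. Choosing $c$ larger than this power makes the total excess at most $\varepsilon\,OPT_{full}$. ∎

## 4 Proof of Theorem 2.2

Let $k$ be a large constant. In this section $C$ does not depend on $k$, and $n$ is large in terms of $k$. Put
$$\theta=\frac1{8k^2},\qquad\beta=\frac{2\varepsilon}\theta,\qquad p=\frac{1-\beta}2,$$
and take $\varepsilon_0=\theta/6$, so that $\beta\le1/3$. Choose $x$ uniformly in $\{1,\dots,k\}^V$, and let its classes form the base clustering $\mathcal B_x$. Given $x$, edges appear independently with probabilities $(1\pm\beta)/2$. Order each adjacency list at random. Suppose, for a contradiction, that the algorithm makes at most $n/\beta^2$ queries.

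### 4.1 Success determines most of $x$

Say that $x$ *fits* $\mathcal A$ if all its classes have at least $n/(2k)$ vertices and $d(\mathcal A,\mathcal B_x)\le\theta n^2$. In the fully random model $|S_{uv}|=\beta$, so
$$\mathrm{Cost}(\mathcal A)-\mathrm{Cost}(\mathcal B_x)\ge\beta\,d(\mathcal A,\mathcal B_x)-n\|R\|.$$
By (3.1), w.h.p. $x$ fits every $(1+\varepsilon)$-approximate clustering.

At most $n^k2^nk^{n/2}$ vectors $x$ fit a given $\mathcal A$. Indeed, each class contains a vertex $v$ with $|\mathcal A(v)\triangle\mathcal B_x(v)|\le4k\theta n$. The union of these $k$ differences has at most $n/2$ vertices. The $k$ chosen vertices, this union, and the values of $x$ on it determine $x$.

### 4.2 Removing neighbor queries

Give the algorithm the degree vector for free. Before conditioning on $x$, each degree is binomial. So with probability at least $0.99$ the degree vector is within $\ell_1$ distance $100n^{3/2}$ of its mean. The set $\mathcal D$ of such integer vectors has size at most $(C\sqrt n)^n$.

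For each $v$, fix a random order of the other vertices. Answer a query to a new position in the list of $v$ by scanning this order, with pair queries, up to the next neighbor. The answers have the correct distribution.

Finding $j$ neighbors of $v$ takes at most $4j+Z_v$ pair queries, where
$$Z_v=\max_{t\ge0}\big(t-4\cdot\#\{\text{neighbors among the first }t\}\big).$$
Given $x$ and the orders, this is the maximum of a walk with independent bounded steps of mean at most $-1/3$. So $\mathbf EZ_v\le C$. With probability at least $0.99$, a total of $Q=\lceil4n/\beta^2+Cn\rceil$ pair queries suffices.

Truncate or pad to exactly $Q$ distinct pair queries, and fix the coins. We obtain a deterministic algorithm such that, with probability at least $1/2$, the degree vector lies in $\mathcal D$ and $x$ fits the output. Note that $\beta^2Q\le Cn$ and $Q=O(n^{5/3})$.

### 4.3 Bounding the success probability

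A vector $z\in\mathcal D$ and an answer string $a\in\{0,1\}^Q$ determine the queried pairs and the output $\mathcal A(z,a)$. Let $P_x(z,a)$ be the probability, given $x$, that these pairs take the values $a$. Condition on $x$ and on this event. We claim that the degree vector equals $z$ with probability at most $(C/\sqrt n)^n$.

To see this, expose for $v=1,\dots,n$ the $f_v$ unqueried pairs from $v$ to later vertices. This fixes the degree of $v$. A sum of $f$ independent indicators with means in $[1/3,2/3]$ takes any given value with probability at most $C/\sqrt{1+f}$. If $j$ vertices have $1+f_v<(n-v+1)/2$, then $Q\ge(1+\dots+j)/2$, so $j=O(n^{5/6})$. Hence
$$\prod_v(1+f_v)\ge n!\,2^{-n}n^{-O(n^{5/6})}\ge(n/C)^n,$$
which proves the claim.

For fixed $x$ and $z$, induction on the queries gives $\sum_a2^QP_x(z,a)^2=(1+\beta^2)^Q\le C^n$. By the Cauchy–Schwarz inequality and the count in Section 4.1,
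$$\mathbf E_x\sum_aP_x(z,a)\,1[x\text{ fits }\mathcal A(z,a)]\le\big(C^n\cdot n^k2^nk^{-n/2}\big)^{1/2}.$$
Multiply by $(C/\sqrt n)^n$ and sum over $z\in\mathcal D$. The success probability is at most $C^nk^{-n/4}$. For large $k$ this is below $1/2$, a contradiction. So more than $n/\beta^2=\Omega(n/\varepsilon^2)$ queries are needed. ∎

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55(5), 2008.

[2] S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. *ITCS*, 2022.

[3] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Mach. Learn.* 56, 2004.

[4] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2, 1981.

[5] A. Ben-Dor, R. Shamir, Z. Yakhini. Clustering gene expression patterns. *J. Comput. Biol.* 6, 1999.

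[6] E. Candès, T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2007.

[7] N. Cao, V. Cohen-Addad, E. Lee, S. Li, D. R. Lolck, A. Newman, M. Thorup, L. Vogl, S. Yan, H. Zhang. Solving the correlation cluster LP in sublinear time. *STOC*, 2025. arXiv:2503.20883.

[8] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.* 71, 2005.

[9] Y. Chen, A. Jalali, S. Sanghavi, H. Xu. Clustering partially observed graphs via convex optimization. *JMLR* 15, 2014.

[10] V. Cohen-Addad, T. d'Orsi, A. Mousavifar. A near-linear time approximation algorithm for beyond-worst-case graph clustering. arXiv:2406.04857.

[11] A. Del Pia, M. Ma, C. Tzamos. Clustering with queries under semi-random noise. *COLT*, 2022.

[12] E. Demaine, D. Emanuel, A. Fiat, N. Immorlica. Correlation clustering in general weighted graphs. *Theor. Comput. Sci.* 361, 2006.

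[13] R. Duan, S. Pettie. Linear-time approximation for maximum weight matching. *J. ACM* 61(1), 2014.

[14] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.

[15] N. Garg, V. Vazirani, M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 1997.

[16] S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[17] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45(4), 1998.

[18] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015.

[19] C. Mathieu, W. Schudy. Correlation clustering with noisy input. *SODA*, 2010.

[20] R. Peng. Approximate undirected maximum flows in $O(m\operatorname{polylog}(n))$ time. *SODA*, 2016.

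[21] H. Räcke, C. Shah, H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.

[22] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[24] V. Vassilevska Williams. Multiplying matrices faster than Coppersmith–Winograd. *STOC*, 2012.

[25] Correlation clustering beyond the integrality gap of the cluster LP. Preprint, arXiv:2612.40007.
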